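# Sample Average Approximation of Risk Functionals: Finite-Sample Confidence Bounds from a Shifted Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence bounds for the optimal value of a stochastic program whose objective is a law-invariant, possibly non-convex, risk functional. The lower bound is a quantile of the Bayesian bootstrap, applied after the largest observed loss has been moved to the lower end of the range. We prove that it has at least its nominal coverage at every sample size, for every distribution and every decision set, if the functional is quasi-concave under geometric means of distribution functions. This covers all concave distortions and the inverse S-shaped distortions of Prelec and of Tversky and Kahneman. No entropy condition, moment condition or conservative constant appears. For regular distortions the bound agrees with the normal approximation up to $o(n^{-1/2})$. For a single decision under these inverse S-shaped distortions it is optimal at every distribution on a given bounded interval, up to a constant factor in the sample size.

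**Keywords:** Risk-averse stochastic program, Sample average approximation, Bayesian bootstrap, Rank-dependent utility

## 1. Introduction

A decision maker who ranks random losses by a law-invariant functional $\mathcal R$ faces the problem
$$v:=\inf_{\theta\in\Theta}\mathcal R(F_\theta),\tag{1.1}$$
where $F_\theta$ is the distribution function of a goal function $G(\theta,Z)$. Given an i.i.d. sample $Z_1,\dots,Z_n$, the Sample Average Approximation (SAA) replaces $F_\theta$ by the empirical distribution function $\hat F_{n,\theta}$. One then needs to know which values of $v$ the sample rules out.

Jin, Krätschmer and Laeven [7] address this with deviation inequalities whose constants are explicit. They treat convex risk measures and also the non-convex, inverse S-shaped distortions of behavioral economics. Their confidence intervals require a finite entropy integral and are wide: the half-width in their Theorem 3.1 exceeds the whole range of the losses unless $n>7\cdot10^4$. Normal and bootstrap approximations are far narrower, but their guarantees are asymptotic. They also rest on a central limit theorem, which can fail when small probabilities are overweighted.

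We show that a small change to the bootstrap gives a finite-sample guarantee. Suppose that $G\ge b$. Let $U_{(1)}<\dots<U_{(n)}$ be simulated uniform order statistics, put $U_{(j)}:=1$ for $j>n$, and define
$$F^-_{n,\theta}(x):=U_{(n\hat F_{n,\theta}(x)+2)}\,\mathbb 1_{\{x\ge b\}}.\tag{1.2}$$
This distribution puts uniform Dirichlet weights on the $n-1$ smallest observed losses and on two copies of $b$.

**Main Theorem (Informal)** *Let $\mathcal R$ be monotone, with $\mathcal R(F^\lambda F'^{\,1-\lambda})\ge\min\{\mathcal R(F),\mathcal R(F')\}$ for $\lambda\in(0,1)$. Let $\ell_n(\theta)$ be the $\beta$-quantile of $\mathcal R(F^-_{n,\theta})$ given the sample. Then*
$$\mathbb P\Big(\inf_{\theta\in\Theta}\ell_n(\theta)>v\Big)\le\beta$$
*for every $n$, every $\beta\in(0,1)$, every decision set and every distribution of $Z$.*

The contributions are the following.

- We prove this inequality and its mirror image, which gives upper bounds.
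- We show that both apply to the proportional hazard transform, to Prelec's distortion [13], and to the Tversky–Kahneman distortion [18] with parameter in $[1/2,1]$.
- We show that the guarantee costs nothing to first order for regular distortions. For the three families just named we also obtain the optimal width at each bounded loss distribution, whether or not a central limit theorem holds.

### 1.1. Related literature

Asymptotic confidence bounds for optimal values are developed in [10, 4]. Non-asymptotic bounds are given in [6] for risk-neutral programs and in [2, 7, 9, 12] for risk functionals. Confidence bands for the distribution function give finite-sample bounds for any monotone functional [1, 17], but these are generally not asymptotically exact. For a bounded mean, finite-sample validity and asymptotic efficiency were combined in [14].

The closest work also concerns the mean. Gaffke [5] and Learned-Miller and Thomas [8] proposed the version of Rubin's Bayesian bootstrap [15] that has $+1$ in place of $+2$ in (1.2). Its validity was a conjecture until the proof of Vlassis and Thomas [19]. By a separating hyperplane, their theorem covers functionals that are quasi-concave under *mixtures*, and for those it gives a slightly better bound than ours. Inverse S-shaped distortions generally lack that property. The new step here is the passage from mixtures to geometric means, that is, from linear functionals of $F$ to linear functionals of $\log F$.

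Our proof does not use [19]. It differentiates the probability of a monotone event, in the manner of the Margulis–Russo formula [16]. The family of hazard rates along which we differentiate is familiar from empirical likelihood in survival analysis [11]. The Hellinger benchmark in Theorem 3.6 follows Donoho and Liu [3].

### 1.2. Outline

Section 2 states the assumptions. Section 3 contains the main theorem and two sharpness results, and Section 4 treats inverse S-shaped distortions. Section 5 concludes. Proofs are in Section 6, and calculations for particular distortions are in Section 7.

## 2. Set up

Let $\Theta$ be any nonempty set. Call a distribution function *simple* if its distribution has finite support. The real-valued functional $\mathcal R$ is defined on a set containing all $F_\theta$ and all simple distribution functions. The following two conditions are assumed throughout.

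**(A 1)** $G(\theta,\cdot)$ is Borel measurable for each $\theta$.

**(A 2)** $\mathcal R(F)\le\mathcal R(F')$ whenever $F\ge F'$ pointwise. On simple distributions, $\mathcal R$ is Borel measurable in the weights and continuous in the locations of the atoms.

The continuity in (A 2) is automatic for monotone, cash-invariant functionals. The shape conditions for the lower and upper bounds are as follows. In both, $F,F'$ are arbitrary simple distribution functions and $\lambda\in(0,1)$.

**(A 3)** $\mathcal R\big(F^\lambda F'^{\,1-\lambda}\big)\ge\min\{\mathcal R(F),\mathcal R(F')\}$.

**(A 4)** $\mathcal R\big(1-(1-F)^\lambda(1-F')^{1-\lambda}\big)\le\max\{\mathcal R(F),\mathcal R(F')\}$.

The $U_{(j)}$ are independent of the sample, and $\mathbb P_U$ denotes probability with respect to them alone. If $G\ge b$, define $F^-_{n,\theta}$ by (1.2). If $G\le B$, put $U_{(j)}:=0$ for $j\le0$ and define
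$$F^+_{n,\theta}(x):=U_{(n\hat F_{n,\theta}(x)-1)}\quad(x<B),\qquad F^+_{n,\theta}(x):=1\quad(x\ge B).$$
For $\beta\in(0,1)$ set
$$\ell_n(\theta):=\inf\big\{y:\mathbb P_U(\mathcal R(F^-_{n,\theta})\le y)\ge\beta\big\},\qquad \underline v_n:=\inf_{\theta\in\Theta}\ell_n(\theta),$$
$$u_n(\theta):=\sup\big\{y:\mathbb P_U(\mathcal R(F^+_{n,\theta})\ge y)\ge\beta\big\}.$$
We write $\mathbb P^*$ for outer probability.

A *distortion function* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Its dual is $\bar h(p):=1-h(1-p)$, and its risk functional is
$$\mathcal R_h(F):=\int_0^\infty h(1-F(x))\,dx-\int_{-\infty}^0\bar h(F(x))\,dx.$$
For distributions on $[b,B]$ this becomes
$$\mathcal R_h(F)=B-\int_b^B\bar h(F(x))\,dx=b+\int_b^Bh(1-F(x))\,dx.\tag{2.1}$$

## 3. Confidence bounds

**Theorem 3.1** *Let $n\in\mathbb N$ and $\beta\in(0,1)$.*

*(i) If $G\ge b$ and (A 3) holds, then $\mathbb P(\ell_n(\theta)>\mathcal R(F_\theta))\le\beta$ for every $\theta$, and*
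$$\mathbb P^*(\underline v_n>v)\le\beta.$$

*(ii) If $G\le B$ and (A 4) holds, then $\mathbb P(u_n(\theta)<\mathcal R(F_\theta))\le\beta$ for every $\theta$.*

The proof occupies Sections 6.1–6.3. Suppose that both parts apply, and let $\tilde\theta$ be a decision chosen independently of the sample, such as an SAA solution computed from other data. Then $[\underline v_n,u_n(\tilde\theta)]$ contains both $v$ and the true risk of $\tilde\theta$ with probability at least $1-2\beta$.

**Example 3.2** A geometric mean is at most the corresponding arithmetic mean. Hence, under (A 2), quasi-concavity under mixtures implies (A 3), and quasi-convexity under mixtures implies (A 4). Concave distortions and optimized certainty equivalents therefore satisfy (A 3). Value at Risk, expectiles and shortfall risk measures satisfy both conditions.

**Remark 3.3** If a condition fails, one may apply the theorem to a minorant or majorant of $\mathcal R$ chosen from independent data. For a general convex risk measure, each term of its Kusuoka representation is a minorant satisfying (A 3). For a concave distortion, replacing $h$ in (2.1) by a tangent line at each $x$ gives an affine majorant, which satisfies (A 4).

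**Remark 3.4** The guarantee survives simulation. Solve $\inf_\theta\mathcal R(F^-_{n,\theta})$ for $M$ independent draws of the $U_{(j)}$, and take the $k$-th smallest value. It exceeds $v$ with probability at most $k/(M+1)$. Indeed, for fixed $\theta$, Theorem 3.1 says that $\mathbb P_U(\mathcal R(F^-_{n,\theta})\le\mathcal R(F_\theta))$ is stochastically larger than a uniform variable. A binomial variable with uniform success probability is uniform on $\{0,\dots,M\}$. The infimum over $\theta$ is handled as in Section 6.3.

### 3.1. Sharpness of the bounds

Let $z_\beta$ be the $(1-\beta)$-quantile of the standard normal distribution. For differentiable $h$, the usual asymptotic variance is
$$\sigma^2(F):=\iint_{\{0<F<1\}^2}\bar h'(F(x))\,\bar h'(F(y))\,\big(F(x\wedge y)-F(x)F(y)\big)\,dx\,dy.$$

**Theorem 3.5** *Let $b\le G\le B$ and $\mathcal R=\mathcal R_h$. Assume that $h$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with $h'(p)\le C_h\,(p(1-p))^{a-1}$ for some $a\in(1/2,1]$. There are numbers $\varepsilon_n\to0$, depending only on $h$, $\beta$ and $B-b$, such that for every sample*
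$$\Big|\,\underline v_n-\inf_{\theta\in\Theta}\Big\{\mathcal R_h(\hat F_{n,\theta})-\frac{z_\beta\,\sigma(\hat F_{n,\theta})}{\sqrt n}\Big\}\Big|\le\frac{\varepsilon_n}{\sqrt n}.$$
*If $\Theta$ is finite and (1.1) has a unique solution $\theta_0$, with $\sigma(F_{\theta_0})>0$, then $\mathbb P(\underline v_n>v)\to\beta$.*

Prelec's distortion violates the growth condition of Theorem 3.5, and the next result does without it. Let $H^2(F,F'):=\int(\sqrt{dF}-\sqrt{dF'})^2$ be the squared Hellinger distance, and put
$$\underline{\mathcal R}(F,r):=\inf\big\{\mathcal R(F'):F'\text{ is a distribution on }[b,B],\ H^2(F,F')\le r\big\}.$$

**Theorem 3.6** *Let $b\le G\le B$. Let $\mathcal R$ be defined on all boundedly supported distributions, be cash-invariant, and satisfy (A 4). Let $\delta\in(0,1)$.*

*(i) Suppose that $N$ of the functions $G(\theta,\cdot)$ form an $\varepsilon$-net of the whole class in the supremum norm, where $\varepsilon\ge0$. With probability at least $1-\delta$,*
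$$\underline v_n\ge\inf_{\theta\in\Theta}\underline{\mathcal R}\Big(F_\theta,\frac Cn\log\frac{eN}{\beta\delta}\Big)-\varepsilon,$$
*where $C$ is an absolute constant.*

*(ii) Let $\ell'$ be any statistic of $n$ observations with $\mathbb P_F(\ell'>\mathcal R(F))\le\beta$ for all $F$ on $[b,B]$. Then, for every such $F$,*
$$\mathbb P_F\big(\ell'\le\underline{\mathcal R}(F,\delta^2/n)\big)\ge1-\beta-\delta.$$

For a single decision, the two radii differ by a factor that depends only on $\beta$ and $\delta$. Thus no valid procedure saves more than a constant factor in sample size at any distribution. By symmetry, the same holds for $u_n$ under (A 3).

## 4. Inverse S-Shaped Distortion Functions

**Lemma 4.1** *If $u\mapsto\bar h(e^{-u})$ is convex on $[0,\infty)$, then $\mathcal R_h$ satisfies (A 3). If $u\mapsto h(e^{-u})$ is convex on $[0,\infty)$, then $\mathcal R_h$ satisfies (A 4).*

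**Proof** The first hypothesis gives $\bar h(p^\lambda p'^{\,1-\lambda})\le\lambda\bar h(p)+(1-\lambda)\bar h(p')$ for $p,p'>0$. This inequality is trivial if $pp'=0$. Insert it in the first formula of (2.1). The second claim follows in the same way from the second formula. $\square$

For continuous distortions that are smooth on $(0,1)$, the hypotheses say that $p\bar h'(p)$ and $ph'(p)$ are non-decreasing. They therefore permit infinite slopes at both endpoints.

**Theorem 4.2** *Conditions (A 3) and (A 4) both hold if $h$ or $\bar h$ is one of the functions $w$ in Table 1. Hence Theorems 3.1 and 3.6 apply to all these distortions.*

| Family | $w(p)$ | Parameter range | Theorem 3.5 also applies |
|---|---|---|---|
| Proportional hazard | $p^a$ | $a\in(0,1]$ | $a>1/2$ |
| Prelec | $\exp(-(-\log p)^\alpha)$ | $\alpha\in(0,1)$ | no |
| Tversky–Kahneman | $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ | $\gamma\in[1/2,1]$ | $\gamma>1/2$ |

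Table 1: Distortion functions with two-sided finite-sample bounds.

The verification is in Section 7. The range of $\gamma$ contains the estimates $0.61$ and $0.69$ of [18]. Rank-dependent utility is covered by including the utility function in $G$.

## 5. Conclusion and Discussion

For the main distortion families of rank-dependent utility, a shifted Bayesian bootstrap gives confidence bounds that are valid at every sample size. The lower bound for the optimal value places no restriction on the decision set.

Two limitations remain. The upper bound needs an independently chosen decision. Also, the shift $+2$ in (1.2) is what our proof requires, and we do not know whether $+1$ suffices under (A 3), as it does for the mean [19].

## 6. Proofs

Throughout, $E_0,E_1,\dots$ are independent standard exponential variables, and $\mathbb P_E$ denotes probability with respect to them alone.

### 6.1. An inequality for sums of exponential variables

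**Lemma 6.1** *Let $c_1,\dots,c_k\ge0$, $t>0$ and $\beta\in(0,1)$ satisfy $\mathbb P(\sum_jc_jE_j\le t)\le\beta$. Then $L(\lambda):=e^{-\lambda t}\prod_j(1+\lambda c_j)^+$ satisfies*
$$(1-\beta)\int_{-\infty}^0L(\lambda)\,d\lambda\le\beta\int_0^\infty L(\lambda)\,d\lambda.$$

**Proof** Discard the $c_j$ that vanish. At least one remains, because $\beta<1$. Put $\lambda_0:=-1/\max_jc_j$, so that $L=0$ on $(-\infty,\lambda_0]$. For $\lambda>\lambda_0$ define $r_j:=\lambda+1/c_j$ and
$$f_\lambda(y):=\prod_jr_je^{-r_jy_j},\qquad K(\lambda):=\int_{\{y\ge0,\ \sum_jy_j\le t\}}f_\lambda(y)\,dy.$$
Then $K(\lambda_0+)=0$, $K(\infty)=1$ and $K(0)\le\beta$.

We have $\partial_\lambda f_\lambda=\sum_jr_j^{-1}\partial_{y_j}(y_jf_\lambda)$. Integrating the $j$-th term in $y_j$ leaves only a contribution from the face $\{\sum_iy_i=t\}$. On that face $f_\lambda=L(\lambda)f_0$. Hence
$$K'(\lambda)=L(\lambda)\,m(\lambda),\qquad m(\lambda):=\sum_j\frac{\kappa_j}{\lambda+1/c_j},$$
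with constants $\kappa_j>0$ that do not depend on $\lambda$. Since $m$ is positive and decreasing,
$$m(0)\int_{\lambda_0}^0L\le K(0)\le\beta,\qquad m(0)\int_0^\infty L\ge1-K(0)\ge1-\beta.$$
The claim follows. $\square$

### 6.2. Linear functionals of $\log F$

**Proposition 6.2** *Let $T_1<\dots<T_n$ be the order statistics of $n$ independent standard exponential variables. Let $W=\sum_i\mu_i\mathbb 1_{[0,s_i)}$ be a nonempty finite sum with $\mu_i,s_i>0$. Put $t:=\int_0^\infty W(s)\,ds$ and*
$$p(T):=\mathbb P_E\Big(\sum_{j=1}^{n-1}\frac{W(T_{j+1})}{n-j+1}\,E_j\le t\Big).$$
*Then $\mathbb P(p(T)\le\beta)\le\beta$ for every $\beta\in(0,1)$.*

**Proof** *Step 1: a family of death processes.* For $\lambda\in\mathbb R$, let $Y$ be the Markov chain that starts at $n$ and, at time $s$, jumps from $k$ to $k-1$ at rate
$$r_\lambda(s,k):=(k+\lambda W(s))^+\quad(k\ge1),\qquad r_\lambda(s,0):=0.$$
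These rates are non-decreasing in $k$. Denote the jump times by $T_1,\dots,T_n$. For $\lambda=0$ they have the law in the statement.

Let $A$ be the set of paths with $p(T)\le\beta$, and let $\pi(\lambda)$ be its probability. Since $W$ is non-increasing, moving jumps earlier keeps a path in $A$. For sufficiently negative $\lambda$, no jump occurs while $W>0$. Then $p(T)=1$, so $\pi(\lambda)=0$.

*Step 2: differentiation.* Up to a null set, $A$ is determined by the values of $Y$ at the times $s_i$, and between these times the rates are constant. Thus $\pi$ is a finite sum of products of entries of matrix exponentials, whose generators are piecewise linear in $\lambda$. In particular, $\pi$ is locally Lipschitz. Duhamel's formula $\partial_\lambda e^{\tau Q}=\int_0^\tau e^{sQ}(\partial_\lambda Q)e^{(\tau-s)Q}\,ds$ gives, for all but finitely many $\lambda$,
$$\pi'(\lambda)=\int_0^\infty\mathbb E_\lambda\Big[\partial_\lambda r_\lambda(s,Y_s)\,\big(\mathbb 1_A(Y^s)-\mathbb 1_A(Y)\big)\Big]\,ds.\tag{6.1}$$
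Here $Y^s$ agrees with $Y$ before time $s$, makes a forced jump at $s$, and then evolves with the rates $r_\lambda$. If $Y_s=0$, we put $Y^s:=Y$.

Any coupling of the two chains after time $s$ may be used in (6.1), and we choose the following one. While $(Y_u,Y^s_u)=(k,k-1)$, both chains jump together at rate $r_\lambda(u,k-1)$, and $Y$ jumps alone at rate $r_\lambda(u,k)-r_\lambda(u,k-1)$. After such a *merging* jump the chains coincide. Then $Y^s\le Y$, so the difference of indicators in (6.1) is $0$ or $1$.

*Step 3: the likelihood of the coupled pair.* Fix $s$, and consider a path of the pair with $Y_s\ge1$. Let $T^s_1<\dots<T^s_n$ be the jump times of $Y^s$, and let $\iota$ be the index of the forced jump. Put
$$c_j:=\frac{W(T^s_j)}{n-j+1},\qquad L(\lambda):=e^{-\lambda t}\prod_{j\ne\iota}(1+\lambda c_j)^+.$$
The total jump rate of the pair is always $r_\lambda(u,Y_u)$. Every transition that is possible under $\lambda$ is possible under $0$. The likelihood ratio of the path, for $\lambda$ against $0$, is therefore the product of the following factors.

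- Each unforced jump $j\neq\iota$ of $Y^s$ contributes $(1+\lambda c_j)^+$.
- The merging jump, if there is one, contributes $r_\lambda(u,k)-r_\lambda(u,k-1)$. This is at least $1$ for $\lambda>0$ and at most $1$ for $\lambda<0$.
- The holding times contribute $\exp\big(-\int_0^\infty(r_\lambda-r_0)(u,Y_u)\,du\big)$. This is at least $e^{-\lambda t}$ for $\lambda>0$ and at most $e^{-\lambda t}$ for $\lambda<0$.

Moreover, $\partial_\lambda r_\lambda(s,Y_s)$ equals $W(s)$ for $\lambda>0$ and lies in $[0,W(s)]$ for $\lambda<0$. Define a finite nonnegative measure on triples $(s,Y,Y^s)$ by
$$d\nu:=W(s)\,\big(\mathbb 1_A(Y^s)-\mathbb 1_A(Y)\big)\,d\mathbb P_0\,ds.$$
Then (6.1) gives, for almost every $\lambda$,
$$\pi'(\lambda)\le\int L(\lambda)\,d\nu\quad(\lambda<0),\qquad\pi'(\lambda)\ge\int L(\lambda)\,d\nu\quad(\lambda>0).\tag{6.2}$$

*Step 4: conclusion.* The measure $\nu$ is carried by $\{p(T^s)\le\beta\}$. The coefficient $W(T^s_{j+1})/(n-j+1)$ in $p(T^s)$ is at most $c_j$, and it is also at most $c_{j+1}$. Using the first bound for $j<\iota$ and the second for $j\ge\iota$, we get
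$$\mathbb P_E\Big(\sum_{j\ne\iota}c_jE_j\le t\Big)\le p(T^s)\le\beta\qquad\nu\text{-a.e.}$$
So Lemma 6.1 applies to $L$ for $\nu$-almost every triple. With (6.2) and Tonelli's theorem,
$$(1-\beta)\,\pi(0)\le(1-\beta)\int\!\!\int_{-\infty}^0L\,d\lambda\,d\nu\le\beta\int\!\!\int_0^\infty L\,d\lambda\,d\nu\le\beta\,(1-\pi(0)).$$
Hence $\pi(0)\le\beta$. $\square$

### 6.3. Proof of Theorem 3.1

Fix $\theta$. Write $F$, $F^-$, $\ell$ and $X_i$ for $F_\theta$, $F^-_{n,\theta}$, $\ell_n(\theta)$ and $G(\theta,Z_i)$. For every real $y$,
$$\ell>y\iff\mathbb P_U(\mathcal R(F^-)\le y)<\beta.\tag{6.3}$$

*Simple $F$.* Let $x_1<\dots<x_k$ be the support of $F$. If $k=1$, then $F^-\ge F$, so $\ell\le\mathcal R(F)$. Otherwise, for a distribution function $F'$ with $F'(x_1)>0$, write $\Lambda(F'):=(-\log F'(x_i))_{i<k}$. Let $\mathcal C$ be the set of vectors $\Lambda(F')$ for such $F'$ that are supported in $\{x_1,\dots,x_k\}$ and satisfy $\mathcal R(F')>\mathcal R(F)$.

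The set $\mathcal C$ is convex by (A 3), and $\Lambda(F)\notin\mathcal C+\mathbb R_+^{k-1}$ by (A 2). By separation there is a nonzero $\mu\ge0$ with
$$\langle\mu,y\rangle\ge t:=\langle\mu,\Lambda(F)\rangle>0\qquad(y\in\mathcal C).$$
Moving the mass that $F^-$ has at $b$ up to $x_1$ leaves $\Lambda(F^-)$ unchanged and does not decrease $\mathcal R$. Thus $\mathcal R(F^-)>\mathcal R(F)$ implies $\Lambda(F^-)\in\mathcal C$, and
$$\mathbb P_U\big(\mathcal R(F^-)\le\mathcal R(F)\big)\ge\mathbb P_U\big(\langle\mu,\Lambda(F^-)\rangle<t\big).\tag{6.4}$$

Realize the observations as $F^\leftarrow(e^{-T_j})$, where $F^\leftarrow$ is the quantile function and $T$ is as in Proposition 6.2. With $s_i:=-\log F(x_i)$, the number of observations above $x_i$ is $N_i=\#\{j:T_j<s_i\}$. By Rényi's representation we may write $-\log U_{(n+1-m)}=\sum_{j\le m}E_j/(n-j+1)$. Therefore
$$-\log F^-(x_i)=-\log U_{(n-N_i+2)}=\sum_{j=1}^{n-1}\frac{\mathbb 1_{\{T_{j+1}<s_i\}}}{n-j+1}\,E_j.$$
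Take $W:=\sum_i\mu_i\mathbb 1_{[0,s_i)}$. A nonnegative combination of the $E_j$ has no atom at $t>0$, so the right side of (6.4) equals $p(T)$. By (6.3), $\ell>\mathcal R(F)$ forces $p(T)<\beta$. By Proposition 6.2, this has probability at most $\beta$.

*General $F$.* Round the losses down:
$$X_i^{(m)}:=b+\min\{m,\,2^{-m}\lfloor2^m(X_i-b)\rfloor\}.$$
Mark the corresponding objects with $(m)$. By (A 2), $\mathcal R(F^{(m)})\le\mathcal R(F)$ and $\mathcal R(F^{-,(m)})\uparrow\mathcal R(F^-)$. By (6.3), the events $\{\ell^{(m)}>\mathcal R(F)\}$ increase to $\{\ell>\mathcal R(F)\}$. Each has probability at most $\beta$, so their union does too.

*The optimal value.* Choose $\theta_m$ with $\mathcal R(F_{\theta_m})\to v$. If $\underline v_n>v$, then $\ell_n(\theta_m)>\mathcal R(F_{\theta_m})$ for all large $m$. Fatou's lemma completes the proof of (i).

For (ii), apply (i) to $-G$ and to the functional that assigns to the law of $-X$ the negative of the risk of $X$. This reflection turns (A 4) into (A 3). Since $(1-U_{(n+1-j)})_j$ has the same law as $(U_{(j)})_j$, the resulting lower bound is $-u_n(\theta)$. $\square$

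### 6.4. Proof of Theorem 3.5

Constants in this proof depend only on $h$. Put
$$\xi_{n,k}:=\sqrt n\,\big(\bar h(U_{(k+2)})-\bar h(k/n)\big)\qquad(0\le k\le n).$$
The uniform quantile process converges weakly to a Brownian bridge $\mathbb B$. We may therefore couple the two so that $\max_k|\sqrt n(U_{(k+2)}-k/n)-\mathbb B(k/n)|\to0$ in probability. Let $\eta(p):=\bar h'(p)\mathbb B(p)$, with $\eta(0)=\eta(1)=0$.

Write $p=k/n$ and $\tau=p(1-p)$. The growth condition on $h'$ gives
$$|\bar h(u)-\bar h(p)|\le C\min\{|u-p|\,\tau^{a-1},\ |u-p|^a\}.$$
Since $\mathbb E(U_{(k+2)}-p)^2\le C(\tau+1/n)/n$, it follows that
$$\mathbb E\,\xi_{n,k}^2+\mathbb E\,\eta(p)^2\le C\,(\tau+1/n)^{2a-1}.$$
Thus both variables are small in $L^2$ when $\tau$ and $1/n$ are small. When $\tau$ is bounded away from zero, their difference tends to zero in probability, uniformly in $k$, and is bounded in $L^2$. Hence $\max_k\mathbb E|\xi_{n,k}-\eta(k/n)|\to0$.

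By (2.1),
$$\sqrt n\,\big(\mathcal R_h(F^-_{n,\theta})-\mathcal R_h(\hat F_{n,\theta})\big)=-\int_b^B\xi_{n,\,n\hat F_{n,\theta}(x)}\,dx.$$
Its $L^1$-distance from $-\int_b^B\eta(\hat F_{n,\theta}(x))\,dx$ tends to zero, uniformly over $\theta$ and the sample. The latter variable is centered normal with variance $\sigma^2(\hat F_{n,\theta})\le C(B-b)^2$.

If two variables are within $d^2$ in $L^1$, the $\beta$-quantile of one lies between the $(\beta\mp d)$-quantiles of the other, up to an error $d$. Therefore
$$\sqrt n\,\big(\ell_n(\theta)-\mathcal R_h(\hat F_{n,\theta})\big)+z_\beta\,\sigma(\hat F_{n,\theta})\to0$$
uniformly. Taking the infimum over $\theta$ proves the first claim.

The same argument, with the uniform empirical process in place of the quantile process, shows that $\sqrt n(\mathcal R_h(\hat F_{n,\theta})-\mathcal R_h(F_\theta))$ is asymptotically $N(0,\sigma^2(F_\theta))$. Since $\eta$ is $L^2$-continuous on $[0,1]$, we also have $\sigma(\hat F_{n,\theta})\to\sigma(F_\theta)$ almost surely. Under the last hypothesis of the theorem, $\underline v_n=\ell_n(\theta_0)$ with probability tending to one. The second claim follows. $\square$

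### 6.5. Proof of Theorem 3.6

Here $c,c_1,C,C'$ are absolute constants. For (i), it suffices to prove, for each $F=F_\theta$ and each $r>0$,
$$\mathbb P\big(\mathcal R(F^-)<\underline{\mathcal R}(F,16r)\big)\le Ce^{-cnr},\tag{6.5}$$
where the probability refers to the sample and the $U_{(j)}$ jointly. Indeed, Markov's inequality then bounds $\mathbb P(\ell_n(\theta)<\underline{\mathcal R}(F,16r))$ by $Ce^{-cnr}/\beta$. A union bound over the net gives (i), because monotonicity and cash-invariance make $\ell_n$ 1-Lipschitz in the supremum norm.

In (6.5) we may assume that $r<1$ and that $nr$ exceeds a large constant. We may also assume that $F$ is simple. To see this, round down as in Section 6.3, with $m\ge B-b$. The Markov kernel that undoes the rounding does not increase $H$, and it moves mass by at most $2^{-m}$. So $\underline{\mathcal R}(F,16r)\le\underline{\mathcal R}(F^{(m)},16r)+2^{-m}$, and we let $m\to\infty$.

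*Step 1: separation.* Let $b=x_0<\dots<x_k$ consist of $b$ and the support of $F$. Let $X$ have distribution $F$, and put $S_j:=1-F(x_j)$ and $S_j^-:=1-F^-(x_j)$. Let $l$ be the first index with $S_l<r$. If $l=0$, the point mass at $b$ lies in the Hellinger ball and (6.5) is trivial. So assume $l\ge1$.

Let $\Psi$ be the convex set of functions $\psi\le1$ with $\mathbb E\psi(X)=0$ and $\mathbb E\psi(X)^2\le r$. For $\psi\in\Psi$ put
$$y_j(\psi):=r+\mathbb E\big[\psi(X)\mathbb 1_{\{X>x_j\}}\big]/S_j\qquad(j<l).$$
Form $F_\psi$ by mixing $(1-\psi)\,dF$ with the point mass at $b$, giving the latter weight $r$, and then capping the outcome at $x_l$. By the triangle inequality, $H(F,F_\psi)\le\sqrt r+2\sqrt{2r}<4\sqrt r$. Moreover, $1-F_\psi(x_j)\le S_je^{-y_j(\psi)}$ for $j<l$, and $F_\psi(x_l)=1$.

Consider the distributions on $\{x_0,\dots,x_k\}$ whose risk is less than $\underline{\mathcal R}(F,16r)$ and whose survival probabilities $S'_j$ are positive for $j<l$. By (A 4), their vectors $(\log(S_j/S'_j))_{j<l}$ form a convex set. By (A 2), this set is disjoint from $y(\Psi)-\mathbb R^l_+$. So there are weights $\mu_j\ge0$, summing to one, such that all these distributions satisfy
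$$\sum_{j<l}\mu_j\log\frac{S_j}{S'_j}\ge r+\sup_{\psi\in\Psi}\mathbb E[\psi(X)\varphi(X)],\qquad\varphi(x):=\sum_{j<l}\frac{\mu_j\mathbb 1_{\{x>x_j\}}}{S_j}.\tag{6.6}$$

The variable $\varphi(X)$ has mean $1$. Call its variance $V$. It takes its maximum $M:=\sum_j\mu_j/S_j$ with probability at least $r$, so $V\ge r(M-1)^2$. Hence $\psi:=\sqrt{r/V}\,(\varphi-1)$ belongs to $\Psi$, where we take $\psi=0$ if $V=0$. The right side of (6.6) is therefore at least
$$\tau:=r+\sqrt{rV}\ge rM.$$

*Step 2: moments.* For any function $0\le f\le M_f$ and any $q\ge1$,
$$\Big\|\int f\,dF^--\int f\,dF\Big\|_q\le C\Big(\sqrt{\frac{q\operatorname{Var}f(X)}n}+\frac{qM_f}n\Big).\tag{6.7}$$
To prove this, attach the Dirichlet weights $D_i=E_i/\Gamma$, where $\Gamma=E_0+\dots+E_n$, to $b,X_1,\dots,X_n$. Then move the weight of a largest observation to $b$. The result has the law of $F^-$.

The quantity in (6.7) differs from $\sum_{i\ge1}D_i(f(X_i)-\mathbb Ef(X))$ by at most $M_f$ times the sum of two weights, each of $L^q$-norm at most $q/n$. Since $\Gamma$ is independent of the weights, Jensen's inequality bounds the $L^q$-norm of this Dirichlet sum by
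$$\frac1{n+1}\Big\|\sum_{i\ge1}E_i\big(f(X_i)-\mathbb Ef(X)\big)\Big\|_q.$$
Bernstein's inequality now gives (6.7).

*Step 3: conclusion.* Applied to indicators, with $q$ a small multiple of $nS_j$, (6.7) gives $\mathbb P(S_j^-<\tfrac34S_j)\le e^{-c_1nS_j}$ for $j<l$. Group the indices according to the interval $[(3/2)^ir,(3/2)^{i+1}r)$ that contains $S_j$, and apply this bound to the last index of each group. Outside an event of probability $Ce^{-c_1nr}$, we obtain $S_j^-\ge S_j/2$ for all $j<l$.

Since $-\log z\le(1-z)+(1-z)^2$ for $z\ge1/2$, we then have
$$\sum_{j<l}\mu_j\log\frac{S_j}{S_j^-}\le\Xi:=\Big|\int\varphi\,d(F-F^-)\Big|+\sum_{j<l}\mu_j\Big(1-\frac{S_j^-}{S_j}\Big)^2.$$
Take $q=cnr$ with $c\le1$. Apply (6.7) to $\varphi$ with exponent $q$ and to the indicators with exponent $2q$. This gives
$$\|\Xi\|_q\le C\big(\sqrt{qV/n}+qM/n\big)\le C'\sqrt c\,\tau.$$
For small $c$, Markov's inequality yields $\mathbb P(\Xi\ge\tau)\le e^{-q}$. Together with (6.6), this proves (6.5).

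For (ii), let $H^2(F,F')\le\delta^2/n$. The $n$-fold product measures are then within total variation distance $\delta$, so $\mathbb P_F(\ell'\le\mathcal R(F'))\ge1-\beta-\delta$. Now let $\mathcal R(F')$ decrease to $\underline{\mathcal R}(F,\delta^2/n)$. $\square$

## 7. Additional Details for Distortion Functions

This section proves Theorem 4.2. Write $q=1-p$. By Lemma 4.1 it suffices to show, for each $w$ in Table 1, that $pw'(p)$ is non-decreasing and $qw'(p)$ is non-increasing in $p$. This is immediate for $w(p)=p^a$.

### 7.1. Prelec's distortion function

The function $w(e^{-u})=\exp(-u^\alpha)$ is convex, which gives the first property. With $u=-\log p$ we have $qw'(p)=\alpha u^{\alpha-1}e^{-u^\alpha}(e^u-1)$. Hence
$$u\,\frac d{du}\log\big(qw'(p)\big)=\frac u{1-e^{-u}}-1-\alpha(u^\alpha-1)\ge(u-1)^+-\alpha(u^\alpha-1)\ge0.$$
Since $u$ decreases in $p$, the second property follows.

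### 7.2. The Tversky–Kahneman distortion function

Put $\epsilon:=1-\gamma\in[0,1/2]$, $s:=p^\gamma/(p^\gamma+q^\gamma)$ and $A:=\gamma-s+\epsilon p$. Differentiation gives $w'=wA/(pq)$ and $pq\,A'=\epsilon pq-\gamma s(1-s)$. The two properties are therefore equivalent to
$$P_1:=A(A+p)+\epsilon pq-\gamma s(1-s)\ge0,\qquad P_2:=\gamma s(1-s)-\epsilon pq-A(A-q)\ge0.$$
The bounds on $p$ and $q$ below follow from $p/q=(s/(1-s))^{1/\gamma}$ and $1\le1/\gamma\le2$.

*Case $p\le1/2$.* Here $s^2\le p\le s\le1/2$ and $0\le A\le q$. Hence $P_2\ge(\gamma-\epsilon)pq\ge0$.

For fixed $s$ and $\gamma$, the expression $P_1$ increases in $p$ on $[0,1/2]$, so it suffices to take $p=s^2$. With $y:=\gamma(1+s)-s\ge(1-s)/2$, we then have
$$\frac{1+s}{1-s}\,P_1=(1-s^2)y^2-sy+s^3.$$
For $s\le0.3$ this is nonnegative because $(1-s^2)y\ge s$. For $0.3\le s\le0.5$ it is nonnegative because its discriminant, $s^2(1-4s(1-s^2))$, is negative.

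*Case $p\ge1/2$.* Put $x:=1-s$ and $m:=x^2+(1-x)^2\ge1/2$. Then $x^2/m\le q\le x\le1/2$ and $A=x-\epsilon q\ge\gamma x$. Since $p\ge s$, we get $P_1\ge pA-\gamma sx\ge0$. Next,
$$P_2=(1-\epsilon)x(1-x)-x^2+q\big((1+2\epsilon)x-\epsilon\big)-\epsilon^2q^2.$$
For fixed $x$ and $q$ this decreases in $\epsilon$, so it suffices to take $\epsilon=1/2$. The expression is concave in $q$. Its values at the endpoints $q=x$ and $q=x^2/m$ are
$$\frac{x^2}4\qquad\text{and}\qquad\frac x{4m^2}\Big(2m(1-2x)^3+(4m-1)x^3\Big),$$
and both are nonnegative. $\square$
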